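# On the Attainability of Shapley Fairness in General Bayesian Learning Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When several parties pool data for Bayesian inference, the Shapley value of the posterior-prior KL divergence measures what each has contributed. Can data be collected online so that these contributions stay equal? This was known for two players who can each identify a finite-dimensional parameter alone. We answer the question for any number of players with one rule: request the next data point from the player whose value is lowest. The differences in *expected* Shapley value then tend to zero for every prior and likelihood, provided that the players are conditionally independent and each supplies finite information per point and unbounded information overall. The *realized* differences tend to zero almost surely in smooth parametric models, even if no coalition can identify the parameter. In Gaussian process regression with any bounded kernel and any input distributions, the realized differences after $t$ points are $O(\log t)$. This order is optimal. In models whose information grows like $t^\gamma$, every online rule incurs differences of order $\log t$, and every schedule fixed in advance incurs order $t^{\gamma/2}$.

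## 1. Introduction

Many learning problems need more data than one organization holds, so organizations collect data together, often over long periods. Such an arrangement is hard to sustain if one member carries the others. This raises a question: *Can data be collected so that all members have contributed equally at every moment?* Two scenarios show the difficulty. (a) Several laboratories calibrate a physical model, and each instrument responds to only part of the parameter. (b) Several agencies map a pollution field with a Gaussian process, each sampling its own region. In both cases, the worth of a data point depends on what the other members have already supplied.

The Shapley value (Shapley, 1953) is the standard way to account for such overlap (Ghorbani & Zou, 2019). Applied to information gain, it needs no test set (Sim et al., 2020). The work closest to ours is that of Agussurja, Xu and Low (2022). They showed that, in regular parametric models, differences in Shapley value converge to those of a log-determinant game built from Fisher information. From this they derived an asymptotically fair collection scheme for two players. They named the extension to more players as their main open problem. They also asked about general priors, dependent players, and players who cannot identify the parameter alone.

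Later work has addressed related questions. Lin et al. (2023) note the two-player restriction and make rewards fair, leaving contributions unequal. Huang et al. (2023) study incentives under experimental design criteria, and Sim et al. (2026) obtain truthfulness using a validation set. Tamine et al. (2026) let the number of players grow while datasets stay bounded. Bhaskara et al. (2024) and Akrami et al. (2024) balance contributions in one-shot exchanges with known utilities. To our knowledge, no online guarantee of equal contributions was known for three players or for a nonparametric model.

Our first contribution concerns expected values. Fair divisions of a data budget exist without smoothness, identifiability, finite dimension, or independence between players (Theorem 1). With conditional independence, an online rule is asymptotically fair at every step. It also reaches each level of contribution with the least possible data from every player (Theorem 2).

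Our second contribution concerns realized values in parametric models. The same rule is almost surely asymptotically fair for any number of players and without identifiability (Theorem 3). Under classical regularity conditions, this settles the main open problem of Agussurja et al.

Our third contribution determines what is possible in infinite dimension. In every Gaussian linear model with bounded designs, the rule keeps realized values within $O(\log t)$ of each other, with a constant independent of the dimension (Theorem 4). No online rule improves this order, and fixed schedules are exponentially worse (Theorem 5).

## 2. Bayesian Learning Game

This section defines the game and assumptions **B1** to **B5**. Each result uses only some of them.

The players are $N=\{1,\dots,n\}$. They share a prior $\Pi$ on a parameter space $\Theta$, and all spaces are standard Borel. Player $i$ has a stream $X_{i1},X_{i2},\dots$. Given $\theta$, the *rounds* $(X_{1k},\dots,X_{nk})$, $k\ge1$, are i.i.d.

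For a count vector $m\in\{0,1,\dots\}^n$, let $X^m$ consist of the first $m_i$ points of each player $i$, and let $P^m$ be the posterior given $X^m$. The realized and expected information gains are
$$\mathcal V(m):=\mathrm{KL}(P^m\|\Pi),\qquad \bar{\mathcal V}(m):=\mathbb E\,\mathcal V(m)=\mathbb I(\theta;X^m),$$
where $\theta\sim\Pi$ in the expectation and $\mathbb I$ is mutual information.

Write $|m|=\sum_i m_i$, let $e_i$ be the $i$th unit vector, and let $m_S$ be $m$ with its coordinates outside $S$ set to zero. For a function $f$ of the counts with $f(0)=0$, put $f_i(k):=f(ke_i)$. The Shapley values are
$$\phi_i(f;m):=\sum_{S\subseteq N\setminus\{i\}}w_S\,[f(m_{S\cup\{i\}})-f(m_S)],\qquad w_S:=\frac{|S|!\,(n-|S|-1)!}{n!}.$$
They sum to $f(m)$. We measure unfairness by
$$\operatorname{gap}(f;m):=\max_i\phi_i(f;m)-\min_i\phi_i(f;m).$$
An *online rule* starts at $m(0)=0$ and raises one count at each step, using the data collected so far and possibly independent randomness.

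We call $f$ *submodular* if $f(m+e_i)-f(m)$ is nonnegative and nonincreasing in $m_j$ for all $j\ne i$. In that case $\phi_j(f;m)$ is nonincreasing in $m_i$ for $i\ne j$ (compare Sprumont, 1990). Moreover, for $m\le m'$,
$$\frac{f_i(m_i)}n\le\phi_i(f;m)\le f_i(m_i),\qquad f(m')-f(m)\le\sum_i[f_i(m_i')-f_i(m_i)].\tag{1}$$

(**B1**) $\mathbb I(\theta;X_{11},\dots,X_{n1})<\infty$, and $\bar{\mathcal V}_i(k)\to\infty$ for every $i$.

(**B2**) The players' streams are independent given $\theta$.

The next two assumptions describe smooth parametric models at a fixed true parameter $\theta^*$. Player $i$'s distribution depends on $\theta$ only through $\eta_i=g_i(\theta)\in E_i\subseteq\mathbb R^{k_i}$ and has density $p_i(x\mid\eta_i)$. The point $\eta_i^*=g_i(\theta^*)$ is interior to $E_i$. Put
$$\ell_{i,k}(\eta):=\sum_{j\le k}\log\frac{p_i(X_{ij}\mid\eta)}{p_i(X_{ij}\mid\eta_i^*)}.$$

(**B3**) Each $p_i(x\mid\cdot)$ is bounded. On a closed ball around $\eta_i^*$, its logarithm is $C^2$, with Hessian dominated by an integrable function. At $\eta_i^*$, the score has mean zero and the Hessian has mean $-\mathcal I_i\prec0$. For each $\varepsilon>0$, almost surely,
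$$\limsup_{k\to\infty}\ \frac1k\sup_{|\eta-\eta_i^*|\ge\varepsilon}\ell_{i,k}(\eta)<0 .$$

(**B4**) For each nonempty $S$, the prior law of $\eta_S:=(\eta_i)_{i\in S}$ is carried near $\eta_S^*$ by a $C^2$ submanifold $M_S\ni\eta_S^*$ of positive dimension, on which it has a continuous positive density. For nonempty $T\subset S$, the coordinate projection $M_S\to M_T$ is a submersion at $\eta_S^*$.

Assumption B3 consists of the classical Wald–Cramér conditions. We use them in place of the testing condition of Agussurja et al., and impose them only on the part of $\theta$ that a player sees. The maps $g_i$ need not be injective, even jointly. In the *identifiable case*, every $g_i$ is the identity, and B4 just asks for a continuous positive prior density near $\theta^*$.

The last assumption describes Gaussian linear models.

(**B5**) The parameter is a finite or infinite sequence of independent standard normals. A data point is $(A,A\theta+\varepsilon)$, where $\varepsilon$ has independent standard normal coordinates and $A$ is a finite or infinite random matrix with $\operatorname{tr}(A^\top A)\le b$. The law of $A$ may depend on the player. The parameter, designs and noises are all independent.

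This includes Gaussian process regression with a bounded kernel $\langle\varphi(x),\varphi(x')\rangle$, where $\varphi(x)\in\ell^2$. Take $A=\varphi(x)^\top/\sigma_i$, where $\sigma_i$ is player $i$'s noise level and $x$ is drawn from that player's input distribution.

## 3. Convergence Results

We treat in turn (a) arbitrary models, (b) smooth parametric models, and (c) Gaussian models. The main text gives the statements and ideas, and Appendix A gives the proofs.

**Lemma 1.** *Under B1, there is a sequence $\epsilon_k\downarrow0$ such that $0\le\bar{\mathcal V}(m+e_i)-\bar{\mathcal V}(m)\le\epsilon_{m_i}$ for all $m$ and $i$. If B2 also holds, then $\bar{\mathcal V}$ is submodular.*

The second statement is well known (Krause & Guestrin, 2005). The first says that data eventually behave like a divisible good. Sperner's lemma then applies, as it does in fair division (Su, 1999).

**Theorem 1 (Existence).** *Under B1 alone, there are count vectors $m^{(t)}$ with $|m^{(t)}|=t$ such that $\min_i m_i^{(t)}\to\infty$ and $\operatorname{gap}(\bar{\mathcal V};m^{(t)})\to0$.*

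A subsequence of these vectors increases in every coordinate. So even dependent players can collect data in batches and be asymptotically fair in expectation at the end of each batch.

For realized values, we need an approximation that is uniform over count vectors. Suppose that two players observe independent parameters of dimensions one and two. Their values are then about $\frac12\log m_1$ and $\log m_2$, so fairness forces $m_1\asymp m_2^2$. The next lemma extends the expansions of Clarke and Barron (1990) and Agussurja et al. to arbitrarily unbalanced counts.

Fix a basis of the tangent space of $M_N$ at $\eta_N^*$. Let $J_i$ be the matrix of the quadratic form $v\mapsto v_i^\top\mathcal I_iv_i$ on this space, and define
$$V(m):=\tfrac12\log\det\Big(I+\sum_i m_iJ_i\Big).$$
In the identifiable case, we choose the basis so that $J_i=\mathcal I_i$.

**Lemma 2.** *Under B2–B4, there are constants $c_S$ such that, almost surely under $\theta^*$:*

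*(a) $\sup_m|\mathcal V(m)-V(m)|<\infty$;*

*(b) for each nonempty $S$, $\mathcal V(m_S)-V(m_S)\to c_S$ as $\min_{i\in S}m_i\to\infty$.*

*In the identifiable case, $c_S$ does not depend on $S$.*

The proof adds players in decreasing order of their counts and uses coordinates adapted to that order. Its geometric assumption holds generically.

**Proposition 1.** *Let $\Theta$ be a compact box with a continuous positive prior density. Let each $g_i$ be nonconstant and real-analytic on a connected neighborhood of $\Theta$. Then B4 holds at almost every $\theta^*$.*

In infinite dimension, $\mathcal V-\bar{\mathcal V}$ can be polynomially large, so no such approximation is available. We control its *increments* instead.

**Lemma 3.** *Under B5, there are $s_0,K_0>0$, depending only on $b$, with the following property. For all $m\le m'$ and $|s|\le s_0$, writing $\Delta:=\bar{\mathcal V}(m')-\bar{\mathcal V}(m)$,*
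$$\log\mathbb E\exp\big(s[\mathcal V(m')-\mathcal V(m)-\Delta]\big)\le K_0s^2\Delta .$$

The noise thus depends only on the information added, however much has already been collected. A danger remains. Players might add points that merely take credit from one another, so that noise accumulates while no Shapley value advances. The next lemma rules this out.

**Lemma 4.** *Under B5, there is $K_1\ge1$, depending only on $n$ and $b$, such that for all $m\le m'$,*
$$\sum_j[\bar{\mathcal V}_j(m_j')-\bar{\mathcal V}_j(m_j)]\le K_1\max_j[\phi_j(\bar{\mathcal V};m')-\phi_j(\bar{\mathcal V};m)].$$

The reason is that pooling data cannot lower the effective dimension. Every coalition therefore has a member whose last point keeps a fixed fraction of its stand-alone worth.

## 4. Shapley-Fair Online Learning Framework

For two players, Agussurja et al. equalize the determinants of the accumulated Fisher information, and their experiments use the same recipe for more players. It is not fair in general. Take $\mathcal I_1=\mathcal I_2=\operatorname{diag}(a,1/a)$ and $\mathcal I_3=\operatorname{diag}(1/a,a)$. The recipe gives equal counts, while Lemma 2 gives $\phi_3-\phi_1\to\frac12\log\frac{a+1/a}{2}$.

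We use the *lowest-first rule*, a greedy step familiar from equitable allocation (e.g., Freeman et al., 2019). It starts with all scores equal to zero and repeats the following for $t=0,1,\dots$:

1. Choose a player whose score $\psi_i(t)$ is lowest, breaking ties arbitrarily.
2. Collect that player's next data point. We say that the player is *served* at step $t$.
3. Recompute the scores $\psi_i(t+1)$, which are Shapley values or estimates of them.

Serving a player changes everyone's score, so even the lowest score can fall. The following deterministic lemma controls this effect. Its harmonic sum comes from the cup game argument of Dietz and Sleator (1987).

**Lemma 5.** *Let $f$ be submodular and put $r_i(s):=\psi_i(s)-\phi_i(f;m(s))$. Fix $t\ge1$ and a player with the highest score at time $t$. Let $u<t$ be the last step at which this player was served, or $0$ if there is none. Let $\delta$ be the largest stand-alone increment $f_i(k+1)-f_i(k)$ of a point collected at steps $u,\dots,t-1$. Let $\rho:=\max_i\max_{u\le s,s'\le t}|r_i(s)-r_i(s')|$. Then:*

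*(a) $\max_i\psi_i(t)-\min_i\psi_i(t)\le(2+\log n)\delta+(n+1)\rho$.*

*(b) $\max_j[\phi_j(f;m(t))-\phi_j(f;m(u))]\le\delta+2\rho$.*

*(c) Suppose that each $f_i$ is unbounded with increments tending to zero. If the $r_i$ are bounded, then every player is served infinitely often. If they converge, then $\max_i\psi_i(t)-\min_i\psi_i(t)\to0$.*

Combining this lemma with Section 3 gives the three fairness guarantees.

**Theorem 2 (Arbitrary models).** *Assume B1 and B2, and use the scores $\phi_i(\bar{\mathcal V};m(t))$.*

*(a) All counts tend to infinity and $\operatorname{gap}(\bar{\mathcal V};m(t))\to0$. At every step, the gap is at most $(2+\log n)\max_i\mathbb I(\theta;X_{i1})$.*

*(b) Let $\tau$ be the first time at which all scores are at least $c$. Then $m(\tau)\le m$ coordinatewise for every $m$ with $\min_i\phi_i(\bar{\mathcal V};m)\ge c$.*

Unbounded information is necessary here. By (1), a player with bounded $\bar{\mathcal V}_i$ has a bounded Shapley value, so the gap diverges whenever the total information does. Also, the convergence in (a) does not require enumerating coalitions. Averaging marginal contributions over $t^3$ random orders at step $t$ gives errors that vanish almost surely, by Hoeffding's inequality, and Lemma 5(c) applies.

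**Theorem 3 (Parametric models).** *Assume B2–B4, and use the scores $\phi_i(\mathcal V;m(t))$. Then, almost surely under $\theta^*$, all counts tend to infinity and*
$$\operatorname{gap}(\mathcal V;m(t))\to0 .$$
*In the identifiable case, the same holds for the scores $\phi_i(\hat V;m(t))$, where*
$$\hat V(m):=\tfrac12\log\det\Big(I+\sum_i m_i\hat{\mathcal I}_{i,m_i}\Big)$$
*and $\hat{\mathcal I}_{i,k}\succeq0$ is any strongly consistent estimate of $\mathcal I_i$ from player $i$'s first $k$ points.*

The second version needs no posterior computation, which was the practical attraction of the two-player scheme.

**Theorem 4 (Gaussian models of any dimension).** *Assume B5, and use the scores $\phi_i(\mathcal V;m(t))$. There is $K$, depending only on $n$ and $b$, such that for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\operatorname{gap}(\mathcal V;m(t))\le K\log\frac{t+1}{\alpha}\qquad\text{for all }t\ge1 .$$
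*If $\bar{\mathcal V}_i(k)/\log k\to\infty$ for every $i$, then the ratio of any two players' realized Shapley values tends to one almost surely.*

The probability includes $\theta\sim\Pi$. In particular, the gap is almost surely $O(\log t)$ at $\Pi$-almost every true parameter. Nothing further is assumed about the eigenvalues or eigenfunctions of the kernel, or about how the players' inputs overlap.

## 5. Lower Bounds

The logarithm in Theorem 4 cannot be removed, and feedback from the realized values is needed to attain it.

**Theorem 5.** *Assume B5 with two players and deterministic designs $A_1,A_2$. Suppose that the $k$th largest eigenvalue of each $A_i^\top A_i$ is of order $k^{-1/\gamma}$, where $0<\gamma<1$. There are constants $c,C>0$ such that:*

*(a) Every online rule satisfies $\limsup_t\operatorname{gap}(\mathcal V;m(t))/\log t\ge c$ almost surely.*

*(b) For every deterministic $m$ with $|m|=t\ge1$ and every $\varepsilon>0$,*
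$$\Pr\big[\operatorname{gap}(\mathcal V;m)\le\varepsilon t^{\gamma/2}\big]\le C\sqrt\varepsilon .$$

These are white noise models with priors of finite smoothness, and their total information is of order $t^\gamma$. Part (b) covers every schedule computed from the exact Fisher information. Part (a) is not caused by indivisible data, since the proof shows that the effect of a single point tends to zero.

Nor does Theorem 4 extend to all models satisfying B1 and B2. For $i=1,2$ and $k\ge1$, let $\theta_{ik}$ be independent strings of $2^k$ fair bits. A data point of player $i$ reveals $(k,\theta_{ik})$ with probability $3\cdot4^{-k}$. A player's realized Shapley value is $\log2$ times the number of bits it has revealed, and this more than doubles whenever it draws a record index. So no rule makes the ratio of the two values tend to one. At the generality of Theorem 2, expectations are therefore unavoidable.

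## 6. Conclusion and Future Work

Serving the player with the lowest Shapley value gives fair online Bayesian learning for any number of players. The gap vanishes in expectation for general models and almost surely for smooth parametric ones. For Gaussian models of arbitrary dimension, its optimal worst-case order is $\log t$.

Several questions remain. Our proof gives $K=2^{O(n^2)}$ in Theorem 4 for fixed $b$, and we do not know the true dependence on $n$. We also do not know exactly which kernels allow a vanishing realized gap, or whether the logarithmic bound holds for Gaussian process classification. Realized values under dependence between players are open as well.

## A. Proofs of Theoretical Results

Notation introduced in a proof is local to it, unless stated otherwise.

### Lemma 1

If $W$ and $Z$ are independent given $\theta$, then
$$\mathbb I(\theta;Z\mid W)=\mathbb I(\theta;Z)-\mathbb I(W;Z).\tag{2}$$
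Under B2, take $Z=X_{i,m_i+1}$ and $W=X^m$. Enlarging $W$ can only decrease the right side, which proves submodularity.

For the first statement, let $Z_k^T:=(X_{jk})_{j\in T}$ and
$$\epsilon_k:=\max_{T\subseteq N}\big[\mathbb I(\theta;Z_1^T)-\mathbb I(Z_2^T,\dots,Z_{k+1}^T;Z_1^T)\big].$$
The subtracted term increases to $\mathbb I((Z_l^T)_{l\ge2};Z_1^T)$. This limit equals $\mathbb I(\theta;Z_1^T)$, because the infinite sequence almost surely determines the conditional law of $Z_1^T$ given $\theta$. Hence $\epsilon_k\downarrow0$.

Now let $k=m_i$ and $T=\{i\}\cup\{j:m_j>k\}$. Let $W$ be the part of $X^m$ outside round $k+1$. By the chain rule,
$$0\le\bar{\mathcal V}(m+e_i)-\bar{\mathcal V}(m)\le\mathbb I(\theta;Z_{k+1}^T\mid W).$$
Since $W$ contains $Z_1^T,\dots,Z_k^T$, equation (2) and exchangeability bound the right side by $\epsilon_k$. ∎

### Theorem 1

Take the standard Freudenthal triangulation of $\{m\in\mathbb R_+^n:|m|=t\}$. Its vertices are the integer points, and two vertices of one cell differ by at most one in each coordinate.

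Label each vertex $m$ by a player $i$ who has the highest value $\phi_i(\bar{\mathcal V};m)$ and has $m_i>0$. Such a player exists because all values are nonnegative and a player without data has value zero. By Sperner's lemma, some cell has vertices $m^1,\dots,m^n$ with labels $1,\dots,n$. Lemma 1 gives
$$\epsilon_0m_i^i\ge\phi_i(\bar{\mathcal V};m^i)\ge\frac{\bar{\mathcal V}(m^i)}n\ge\frac1n\min_j\bar{\mathcal V}_j(\lceil t/n\rceil)\to\infty .$$
Thus the smallest coordinate $k_t$ occurring in the cell tends to infinity.

We can pass from $m^1$ to $m^i$ in at most $n$ unit moves, each changing every Shapley value by at most $\epsilon_{k_t}$. Player $i$ is highest at $m^i$, so it is within $2n\epsilon_{k_t}$ of the highest at $m^1$. Take $m^{(t)}=m^1$. ∎

### Lemma 2

By B3 and the uniform strong law, almost surely $\ell_{i,k}/k$ converges in $C^2$ on a ball around $\eta_i^*$. At $\eta_i^*$, the limit has value zero, gradient zero and Hessian $-\mathcal I_i$. Fix an outcome for which this holds and the last condition of B3 holds for all $\varepsilon$. Then $\sup\ell_{i,k}=o(k)$. The rest of the proof is deterministic.

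Write $q^m=dP^m/d\Pi$. We prove by induction on $|S|$ that the following hold along every sequence of vectors $m$ supported on $S$ with $\min_{i\in S}m_i\to\infty$:

- (i) $\eta_S\to\eta_S^*$ in $P^m$-probability.
- (ii) $\int|\log q^m-V(m)|\,dP^m=O(1)$.
- (iii) $\mathcal V(m)-V(m)\to c_S$.

The empty coalition is trivial. After passing to subsequences and relabeling, we may assume that $S=\{1,\dots,s\}$ and $m_1\ge\dots\ge m_s$.

*Step 1: mass near the truth.* If (i) holds for $T$, then every neighborhood $O$ of $\eta_N^*$ satisfies
$$\liminf P^{m_T}(\eta_N\in O)>0.\tag{3}$$
For $T=\emptyset$, this is immediate from B4. Otherwise, choose charts in which $M_N\to M_T$ is a coordinate projection. Both prior densities are locally bounded above and away from zero. Integrating over the remaining coordinates gives
$$\Pi(\eta_T\in B,\ \eta_N\in O)\ge c\,\Pi(\eta_T\in B)$$
for some $c>0$ and all Borel sets $B$ in a small neighborhood of $\eta_T^*$. Since $q^{m_T}$ is a function of $\eta_T$, statement (i) gives (3).

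*Step 2: the distant region.* Fix $j\le s$, and put $T=\{1,\dots,j-1\}$ and $L=\sum_{i=j}^s\ell_{i,m_i}$. Then
$$h:=\frac{dP^m}{dP^{m_T}}=\frac{e^L}{\int e^L\,dP^{m_T}} .$$
For every $\zeta>0$, eventually $L\ge-\zeta m_j$ on a fixed neighborhood of $\eta_N^*$. By (3), the denominator is at least $e^{-o(m_j)}$. So on $D_j:=\{|\eta_j-\eta_j^*|\ge\varepsilon\}$, assumption B3 gives $h\le e^{-cm_j}$ eventually, for some $c>0$. This proves (i).

We also have $\log q^m=\log q^{m_T}+\log h$ and $0\le V(m)-V(m_T)=O(\log m_j)$. By (ii) for $T$,
$$\int_{D_j}|\log q^m-V(m)|\,dP^m\le e^{-cm_j}O(\log m_j)+\sup_{D_j}h|\log h|\to0.\tag{4}$$

*Step 3: adapted coordinates.* Let $d=\dim M_S$. The submersions
$$M_{\{1,\dots,s\}}\to M_{\{1,\dots,s-1\}}\to\dots\to M_{\{1\}}$$
give a $C^2$ chart $u=(u_1,\dots,u_s)$ centered at $\eta_S^*$ in which $(u_1,\dots,u_j)$ is a chart of $M_{\{1,\dots,j\}}$. Some blocks may be empty. Let $\pi_S$ be the prior density in this chart, and put
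$$B_j:=D\eta_j(0),\qquad Q:=\sum_jm_jB_j^\top\mathcal I_jB_j,\qquad \ell(u):=\sum_j\ell_{j,m_j}(\eta_j(u)).$$
The chart property gives $|v_j|^2\le C\sum_{i\le j}|B_iv|^2$. As the counts are decreasing,
$$v^\top Qv\ge c\sum_jm_j|v_j|^2.\tag{5}$$

The Hessian of the $j$th term of $\ell$ is $m_j(-B_j^\top\mathcal I_jB_j+R_j)$. Here $R_j$ involves only blocks $1,\dots,j$, and $R_j\to0$ as $u\to0$ and $m_j\to\infty$. Since $m_j\sum_{i\le j}|v_i|^2\le\sum_im_i|v_i|^2$, inequality (5) absorbs these errors. So for every $\zeta>0$, there is a fixed closed ball around zero on which eventually
$$(1-\zeta)Q\preceq-\nabla^2\ell\preceq(1+\zeta)Q.\tag{6}$$

*Step 4: Laplace's method.* Let $U$ be the ball for $\zeta=1/2$, and let $\hat u$ maximize $\ell$ on $U$. Put $\lambda=\lambda_{\min}(Q)/2$, which tends to infinity. The function $\ell(u)+\lambda|u-\hat u|^2/2$ is nonincreasing along rays from $\hat u$ in $U$. Hence the law proportional to $e^\ell1_U$ concentrates within $O(\lambda^{-1/2})$ of $\hat u$. By (i) it also concentrates at zero, since $\pi_S$ is bounded above and away from zero on $U$. Thus $\hat u\to0$, and eventually $\nabla\ell(\hat u)=0$.

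Set $z=Q^{1/2}(u-\hat u)$. By (6), $\ell(\hat u)-\ell(u)$ lies between $|z|^2/4$ and $3|z|^2/4$ on $U$, and it tends to $|z|^2/2$ for fixed $z$. Dominated convergence and $P^m(U)\to1$ give, uniformly on $U$,
$$\log q^m=\tfrac12\log\det Q-\log\pi_S(0)-\tfrac d2\log(2\pi)-[\ell(\hat u)-\ell(u)]+o(1).$$
They also give $\int_U[\ell(\hat u)-\ell]\,dP^m\to d/2$.

Let $\Lambda$ be the surjective differential of $M_N\to M_S$. Then
$$V(m)=\tfrac12\log\det(I+\Lambda^\top Q\Lambda)=\tfrac12\log\det Q+\tfrac12\log\det(\Lambda\Lambda^\top)+o(1).$$
For small $\varepsilon$, the sets $D_j$ cover the complement of $U$ up to a null set. So (4) yields (ii) and (iii), with
$$c_S=-\log\pi_S(0)-\tfrac12\log\det(\Lambda\Lambda^\top)-\tfrac d2\log(2\pi e).$$
This expression is invariant under changes of chart, so it does not depend on the ordering of the counts. In the identifiable case, the chart $u=\theta-\theta^*$ works for every $S$, so $c_S$ is constant. This proves (b).

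*Step 5: bounded counts.* Every sequence of count vectors has a subsequence on which the coordinates in some set $T$ tend to infinity and the others are constant. Along it, $h=dP^m/dP^{m_T}$ is uniformly bounded, by (3) and the boundedness of the likelihoods. By (ii),
$$\mathcal V(m)-V(m_T)=\int h\,[\log q^{m_T}-V(m_T)]\,dP^{m_T}+\int h\log h\,dP^{m_T}=O(1).$$
Also $V(m)-V(m_T)=O(1)$. So no sequence makes $|\mathcal V-V|$ tend to infinity, which proves (a). ∎

### Proposition 1

Fix $S$. Let $g=(g_i)_{i\in S}$ have maximal rank $d\ge1$, and put $M=g(\Theta)$. This set is compact and subanalytic of dimension $d$. Let $Z$ be the closure of the union of:

- the points of $M$ near which it is not a $d$-dimensional $C^2$ manifold;
- for each open face of $\Theta$, including the interior, the image of the points where $g$ restricted to that face has rank less than $d$.

Each of these sets has dimension less than $d$, and taking closures preserves dimension (van den Dries & Miller, 1996). Since $g$ has rank $d$ almost everywhere, $g^{-1}(Z)$ is null.

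Let $y\in M\setminus Z$. Near each point of the compact fiber $\Theta\cap g^{-1}(y)$, the map $g$ has constant rank $d$. Its local image agrees with $M$ near $y$, because the face through that point already maps onto a neighborhood of $y$ in this image. So there are local coordinates $(u,w)$ in which $g$ is the projection onto a chart $u$ of $M$.

A partition of unity writes the prior density of $g(\theta)$ near $y$ as a finite sum of integrals $\int\chi(u,w)1_\Theta(u,w)\,dw$, with each $\chi$ continuous and compactly supported. Each proper face meets the fiber in a null set of $w$, since $g$ has rank $d$ on that face there. Dominated convergence shows that the density is continuous at $y$. It is positive if the fiber contains an interior point.

So for every interior $\theta^*\notin g^{-1}(Z)$, the first part of B4 holds, and the tangent space of $M_S$ is the range of $Dg(\theta^*)$. Imposing this for all $S$ gives the submersion property. ∎

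### Lemma 3

We start with notation and a claim that are also used for Lemma 4. Let $G_m$ be the sum of $C=A^\top A$ over the points of $X^m$. The posterior is Gaussian, with mean $\mu_m$ and covariance $\Sigma_m=(I+G_m)^{-1}$. The usual Gaussian formula remains valid for trace-class $G_m$ (Alexanderian et al., 2016):
$$\mathcal V(m)=\tfrac12\big[\log\det(I+G_m)+|\mu_m|^2-\operatorname{tr}(I-\Sigma_m)\big].\tag{7}$$
Given the designs, $\mu_m\sim\mathcal N(0,I-\Sigma_m)$. Hence $\bar{\mathcal V}(m)=\frac12\mathbb E\log\det(I+G_m)$. This function is submodular by (2), and its one-point increments are at most $b/2$.

**Claim 1.** *For a point of $X^m$ with matrix $C$, let $h_m:=\log\det(I+G_m)-\log\det(I+G_m-C)$. Then $h_m\le b$ and, for $m'\ge m$,*
$$\operatorname{tr}(C\Sigma_m)\le h_m\le(1+b)\operatorname{tr}(C\Sigma_m),\qquad 0\le h_m-h_{m'}\le(1+b)\operatorname{tr}\big(C(\Sigma_m-\Sigma_{m'})\big).$$

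*Proof.* We have $h_m=-\log\det(I-H_m)$, where
$$H_m:=C^{1/2}\Sigma_mC^{1/2}\preceq C(I+C)^{-1}\preceq\tfrac b{1+b}I .$$
In particular, $h_m\le\log\det(I+C)\le b$. On this range, the gradient $(I-H)^{-1}$ of $-\log\det(I-H)$ lies between $I$ and $(1+b)I$. Integrate it along the segments from $0$ to $H_m$ and from $H_{m'}$ to $H_m$. ∎

Fix $m\le m'$, and put
$$F:=\tfrac12\log\frac{\det(I+G_{m'})}{\det(I+G_m)},\qquad D:=\Sigma_m-\Sigma_{m'} .$$
Then $\mathbb EF=\Delta$ and $0\preceq D\preceq I$. Applying $1-x\le-\log x$ to the eigenvalues of $\Sigma_m^{-1/2}\Sigma_{m'}\Sigma_m^{-1/2}$ gives
$$\operatorname{tr}D+\operatorname{tr}(G_mD)=\operatorname{tr}\big((G_{m'}-G_m)\Sigma_{m'}\big)\le2F.\tag{8}$$

*Randomness of the responses.* Condition on the designs. Then $\xi:=\mu_{m'}-\mu_m\sim\mathcal N(0,D)$ is independent of $\mu_m$. By (7),
$$\mathcal V(m')-\mathcal V(m)=F+W,\qquad W:=\langle\mu_m,\xi\rangle+\tfrac12(|\xi|^2-\operatorname{tr}D).\tag{9}$$
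Let $|s|\le1/4$ and $\nu=s+s^2$. First integrate over $\mu_m$, whose covariance is at most $I$. Then use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, together with (8):
$$\log\mathbb E[e^{sW}\mid\text{designs}]\le-\tfrac12\log\det(I-\nu D)-\tfrac s2\operatorname{tr}D\le\tfrac12(s^2+\nu^2)\operatorname{tr}D\le3s^2F.\tag{10}$$

*Randomness of the designs.* Enumerate the points of $X^{m'}$, and let $F_k$ be $F$ computed with point $k$ deleted. For a point of $X^m$, $2|F-F_k|=h_m-h_{m'}$. For any other point, $2|F-F_k|=h_{m'}$. Claim 1 and (8) give $|F-F_k|\le b/2$ and $\sum_k|F-F_k|\le2(1+b)F$. Therefore
$$\sum_k(F-F_k)^2\le aF,\qquad a:=b(1+b).$$

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $F$ is a function of independent variables and $F_k$ does not depend on the $k$th, then for all real $s$,
$$s\,\mathbb E[Fe^{sF}]-\mathbb E[e^{sF}]\log\mathbb E[e^{sF}]\le\sum_k\mathbb E\big[e^{sF}\omega(-s(F-F_k))\big],$$
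where $\omega(x)=e^x-x-1$.

Put $\mathcal L(s)=\log\mathbb Ee^{sF}$, which is finite because $F$ is bounded. Since $\omega(x)\le x^2$ on $[-1,1]$, we obtain $s\mathcal L'-\mathcal L\le as^2\mathcal L'$ for $|s|\le1/(2a)$. Equivalently, $(\mathcal L/s)'\le a\mathcal L'$. Integrating between $0$ and $s$ gives, for either sign of $s$,
$$\mathcal L(s)\le\frac{s\Delta}{1-as}\le s\Delta+2as^2\Delta .$$
By (10), $\log\mathbb Ee^{s(F+W)}\le\mathcal L(s+3s^2)\le s\Delta+K_0s^2\Delta$ whenever $|s|\le s_0$, for suitable $s_0$ and $K_0$ depending only on $b$. ∎

### Lemma 4

Define the game $v(S):=\bar{\mathcal V}(m_S')-\bar{\mathcal V}(m_S)$. Put $a_j:=v(\{j\})$ and $\kappa:=n(1+b)$.

**Claim 2.** *For every nonempty $T$, $\min_{j\in T}a_j\le\kappa\,v(T)$.*

*Proof.* Let $p\ne0$ be a count vector, and put $d_j(p):=\mathbb E\operatorname{tr}(\Sigma_pG_{p_je_j})$. A player's points are exchangeable, so Claim 1 gives, for $p_j\ge1$,
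$$d_j(p)\le2p_j[\bar{\mathcal V}(p)-\bar{\mathcal V}(p-e_j)]\le(1+b)\,d_j(p).$$
The sum $\sum_jd_j(p)=\mathbb E\operatorname{tr}(I-\Sigma_p)$ is nondecreasing in $p$. So an index $j$ that maximizes $d_j(p)$ among those with $p_j\ge1$ satisfies $d_j(p)\ge d_j(p_je_j)/n$. Applying the last display at both $p$ and $p_je_j$ gives
$$\bar{\mathcal V}(p)-\bar{\mathcal V}(p-e_j)\ge\kappa^{-1}[\bar{\mathcal V}_j(p_j)-\bar{\mathcal V}_j(p_j-1)].\tag{11}$$

Start at $p=m_T'$. While $p_j>m_j$ for all $j\in T$, delete the last point of a player satisfying (11). When this stops, $p\ge m_T$ and $p_j=m_j$ for some $j\in T$. The deletions from this player alone have lowered $\bar{\mathcal V}$ by at least $a_j/\kappa$. ∎

Let $y_j:=\phi_j(\bar{\mathcal V};m')-\phi_j(\bar{\mathcal V};m)$, which is the Shapley value of $j$ in $v$. Put $y:=\max_jy_j$. Then $0\le v(N)=\sum_jy_j\le ny$, so $y_j\ge-ny$ for every $j$.

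Submodularity of $\bar{\mathcal V}$ gives $v(S\cup\{j\})\le v(S)+a_j$. Hence all terms in
$$\sum_{S\not\ni j}w_S\,[a_j+v(S)-v(S\cup\{j\})]=a_j-y_j$$
are nonnegative. Since $w_S\ge1/(n2^n)$,
$$v(S)-v(S\cup\{j\})\le n2^n(a_j+ny).$$

Relabel so that $a_1\le\dots\le a_n$. Apply Claim 2 to $T=\{k,\dots,n\}$, and then add players $1,\dots,k-1$ one at a time. This gives
$$a_k\le\kappa\Big[ny+n2^n\sum_{j<k}(a_j+ny)\Big].$$
Induction on $k$ yields $\sum_ka_k\le K_1y$. ∎

### Lemma 5

Write $x_i(s)=\phi_i(f;m(s))$. At each of the steps $u,\dots,t-1$, the served player's value $x_i$ rises by at most $\delta$. No other value rises, and the total does not fall. So for any set $B$, the sum $\sum_{i\in B}x_i$ does not fall when a member of $B$ is served. It falls by at most $\delta$ when another player is served.

Let $c=\min_i\psi_i(u)$, and let $\bar\psi_B$ be the average score in $B$. We show by downward induction on $k=|B|$ that, for $u\le s\le t$,
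$$\bar\psi_B(s)\ge c-\delta\sum_{l=k}^{n-1}\frac1l-(n-k+1)\rho.\tag{12}$$
If only members of $B$ are served at steps $u,\dots,s-1$, then $\bar\psi_B(s)\ge c-\rho$. This covers $k=n$. Otherwise, let $s'$ be the last of these steps at which some $j\notin B$ is served. Since $j$ has the lowest score at time $s'$,
$$\bar\psi_B(s)\ge\bar\psi_B(s')-\frac\delta k-\rho\ge\bar\psi_{B\cup\{j\}}(s')-\frac\delta k-\rho .$$
The induction hypothesis now gives (12).

The chosen highest player had score $c$ at time $u$ and is not served at steps $u+1,\dots,t-1$. Therefore
$$\max_i\psi_i(t)\le c+\delta+\rho.\tag{13}$$
Together with (12) for $k=1$, this proves (a). Since $\psi_j(u)\ge c$ for every $j$, inequality (13) also gives $x_j(t)-x_j(u)\le\delta+2\rho$, which is (b).

For (c), suppose that the $r_i$ are bounded and that some player is served only finitely often. By (1), its score stays bounded. Also by (1), the score of a player served infinitely often tends to infinity, so that player eventually cannot be lowest. This is a contradiction.

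Thus all players are served infinitely often, so $u\to\infty$ and $\delta\to0$ as $t\to\infty$. If the $r_i$ converge, then $\rho\to0$ too, and (a) completes the proof. ∎

### Theorem 2

Part (a) follows from Lemmas 1 and 5 with $f=\bar{\mathcal V}$ and $r_i=0$.

Part (b) is a least-action argument of the kind used for sandpiles (Fey et al., 2010). Let $\min_i\phi_i(\bar{\mathcal V};m)\ge c$, and suppose that $m(\tau)\not\le m$. Then at some step $s<\tau$, we have $m(s)\le m$ and the served player $i$ has $m_i(s)=m_i$. Since $\phi_i$ is nonincreasing in the other counts,
$$\psi_i(s)\ge\phi_i(\bar{\mathcal V};m)\ge c .$$
But $i$ has the lowest score at time $s$, which contradicts $s<\tau$. ∎

### Theorem 3

The partial derivative of $V$ in $m_i$ is $\frac12\operatorname{tr}[(I+\sum_jm_jJ_j)^{-1}J_i]$. It is nonnegative and nonincreasing in all counts, so $V$ is submodular. By B4, $J_i\ne0$. Hence each $V_i$ is unbounded with vanishing increments.

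Apply Lemma 5(c) with $f=V$. By Lemma 2(a), the errors $r_i(t)=\phi_i(\mathcal V-V;m(t))$ are bounded, so all counts tend to infinity. By Lemma 2(b), the errors then converge. Hence the gap tends to zero.

In the identifiable case, $\hat{\mathcal I}_{i,k}\to\mathcal I_i\succ0$. So the matrices defining $\hat V$ and $V$ bound each other in the semidefinite order, up to a finite random factor. At $m_S$, this factor tends to one as $\min_{i\in S}m_i\to\infty$. The preceding argument shows that all counts tend to infinity and that $\operatorname{gap}(\hat V;m(t))\to0$. By Lemma 2, $(\mathcal V-\hat V)(m_S(t))$ tends to the same constant for all nonempty $S$. Such a constant shifts all Shapley values equally, so $\operatorname{gap}(\mathcal V;m(t))\to0$. ∎

### Theorem 4

Put
$$R:=\mathcal V-\bar{\mathcal V},\qquad s:=\min\Big\{s_0,\frac1{8K_0K_1}\Big\},\qquad L_k:=\log\frac{2(k+1)^{2n+2}}\alpha .$$
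By Lemma 3 and Chernoff's bound, a fixed pair $m\le m'$ violates
$$|R(m')-R(m)|\le K_0s\,[\bar{\mathcal V}(m')-\bar{\mathcal V}(m)]+L_{|m'|}/s\tag{14}$$
with probability at most $2e^{-L_{|m'|}}$. At most $(k+1)^{2n}$ pairs have $|m'|=k$. So with probability at least $1-\alpha\sum_{k\ge1}(k+1)^{-2}\ge1-\alpha$, inequality (14) holds for all pairs, including those the rule selects. We work on this event.

Fix $t$, and apply Lemma 5 with $f=\bar{\mathcal V}$. Then $\delta\le b/2$. Put
$$\Gamma:=\sum_j[\bar{\mathcal V}_j(m_j(t))-\bar{\mathcal V}_j(m_j(u))].$$
By (1), each coalition's value under $\bar{\mathcal V}$ grows by at most $\Gamma$ between times $u$ and $t$. So (14) gives
$$\rho\le2K_0s\Gamma+2L_t/s .$$
Lemmas 4 and 5(b) give $\Gamma\le K_1(\delta+2\rho)$. Substituting,
$$\rho\le\tfrac14(\delta+2\rho)+2L_t/s ,$$
and hence $\rho\le b/4+4L_t/s$. Lemma 5(a) now gives the bound on the gap.

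Finally, (14) with $m=0$ gives
$$\mathcal V(m(t))\ge\tfrac12\min_i\bar{\mathcal V}_i(\lceil t/n\rceil)-L_t/s .$$
Under the additional hypothesis, the mean score therefore grows faster than $\log t$, and the ratios tend to one. As $\alpha$ is arbitrary, this holds almost surely. ∎

### Theorem 5

With two players, the gap is $|\mathcal V_1(m_1)-\mathcal V_2(m_2)|$.

*One player's increments.* Fix a player, and work in an eigenbasis of $A_i^\top A_i$ with eigenvalues $\lambda_k$. Let $\mu$ be its posterior mean after $l$ points. The next point, with fresh noise $\varepsilon$, changes this mean by
$$\xi_k=\frac{\lambda_k(\theta_k-\mu_k)+\sqrt{\lambda_k}\,\varepsilon_k}{1+(l+1)\lambda_k}.$$
By (9), with $F$ and $D$ as defined there,
$$\mathcal V_i(l+1)-\mathcal V_i(l)=\sigma_lZ_l+\beta_l+F+\tfrac12(|\xi|^2-\operatorname{tr}D).$$
Here $Z_l$ is standard normal given $\theta$ and the earlier data, and
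$$\sigma_l^2=\sum_k\frac{\lambda_k\mu_k^2}{(1+(l+1)\lambda_k)^2},\qquad \beta_l=\sum_k\frac{\lambda_k\mu_k(\theta_k-\mu_k)}{1+(l+1)\lambda_k}.$$

Put $z_k=\lambda_k/(1+l\lambda_k)\le1/l$. The eigenvalue assumption gives $\sum_kz_k=O(l^{\gamma-1})$, and hence $\sum_kz_k^2=O(l^{\gamma-2})$. We have
$$\mathbb E|\xi|^2=\operatorname{tr}D\le2F\le\sum_kz_k,\qquad \mathbb E\beta_l=0,\qquad \mathbb E\sigma_l^2\asymp l^{\gamma-1}.$$
For the last lower bound, note that $\mathbb E\mu_k^2=l\lambda_k/(1+l\lambda_k)$. So each $k\in[l^\gamma,2l^\gamma]$ contributes order $1/l$.

Each of $\sigma_l^2$, $\beta_l$ and $|\xi|^2$ is a sum of independent terms whose $p$th moment norms are $O(z_k)$ for every fixed $p$. By the Marcinkiewicz–Zygmund inequality, each centered sum has $p$th moment norm $O(l^{\gamma/2-1})$. Taking $p>2/\gamma$, the Borel–Cantelli lemma shows that each is almost surely within $o(l^{\gamma-1})$ of its mean.

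So there is a deterministic constant $C_1$ such that, almost surely, for both players and all large $l$,
$$\sigma_l^2\asymp l^{\gamma-1},\qquad|\mathcal V_i(l+1)-\mathcal V_i(l)-\sigma_lZ_l|\le C_1\sigma_l^2.\tag{15}$$

*Proof of (a).* Fix an online rule, and let $Y_t=\mathcal V_1(m_1(t))-\mathcal V_2(m_2(t))$. Let $\tau_t$ be the value of $\sigma_l$ for the point collected at step $t$. It is determined by $\theta$, the past data and the rule's randomness. By (15), for all large $t$,
$$|Y_{t+1}-Y_t-\tau_tZ_t'|\le C_1\tau_t^2,$$
where $Z_t'$ is standard normal given those quantities. Moreover, $\tau_t\to0$ and $Q_t:=\sum_{s<t}\tau_s^2\asymp t^\gamma$. Interpolating with independent Brownian bridges gives a Brownian motion $B$ with $B(Q_t)=\sum_{s<t}\tau_sZ_s'$.

We now use the long-run argument of Erdős and Rényi (1970). For a large integer $j$, put $h=j\log2/(2(C_1+1)^2)$. Call an interval $[x,x+h]$ *steep* if $B$ oscillates by at most one on its first and last unit subintervals and
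$$B(x+h-1)-B(x+1)\ge(C_1+1)h+2 .$$
For large $j$, the Gaussian tail estimate shows that this has probability at least $e^{-(C_1+1)^2h}=2^{-j/2}$. The interval $[2^j,2^{j+1}]$ contains $\lfloor2^j/h\rfloor$ nonoverlapping candidates, and these are independent. By the Borel–Cantelli lemma, almost surely it contains a steep interval for every large $j$.

Since $\tau_t\to0$, there are $t<t'$ with $Q_t\in[x,x+1]$ and $Q_{t'}\in[x+h-1,x+h]$. Then
$$Y_{t'}-Y_t\ge(C_1+1)h-C_1h=h .$$
So the gap is at least $h/2$ at time $t$ or $t'$. Both times have logarithm $(1+o(1))\,j\log2/\gamma$, which proves (a).

*Proof of (b).* Some player has $l\ge t/2$ points. Given $\theta$, its posterior mean has independent normal coordinates with variances $v_k=l\lambda_k/(1+l\lambda_k)^2$, and the other player's data are independent of them. By (7), $Y:=\mathcal V_1(m_1)-\mathcal V_2(m_2)$ satisfies
$$\mathbb EY^2\ge\mathbb E\operatorname{Var}(Y\mid\theta)\ge\tfrac12\sum_kv_k^2\ge c't^\gamma$$
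for some $c'>0$.

Every nonzero polynomial $p$ of degree at most two in independent standard normals satisfies $\Pr[|p|\le\varepsilon\|p\|_2]\le C'\sqrt\varepsilon$, with an absolute constant $C'$ (Carbery & Wright, 2001). The bound passes to $L^2$ limits, so it applies to $Y$. This proves (b). ∎
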